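# Lower Bounds for Homogeneous Formulae for the Subdifferential of the Supremum of Convex Functions

Claude

*Autonomous unpublished manuscript*

We ask whether the normal cone can be eliminated from the Hantoute–López formula for the subdifferential set of a supremum of proper lower semicontinuous convex functions by enlarging the subdifferential of each function separately. Any rule that assigns to a single function a system of sets monotone in $\varepsilon$ is admitted as an enlargement. In normed spaces of dimension at least two no enlargement succeeds, even for sequences of Lipschitz functions that are all active at the reference point. This bound is sharp when countably many continuous functionals separate points: the intersection of two such formulae is then exact for all families. In the other normed spaces, the number of formulae needed for all families is the least cardinality of a separating set of continuous functionals. In $\mathbb R^p$, one enlargement serves all the active families for which the affine hull of the domain belongs to a prescribed collection if and only if this collection is countable.

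*Keywords:* Subdifferential set, supremum function, homogeneous formula, enlargement, lower bound

*2020 Mathematics Subject Classification:* 52A41, 46N10, 90C25

## 1. Introduction

Let $f=\sup_{t\in T}f_t$ be a supremum of proper lower semicontinuous (lsc) convex functions. Its subdifferential set at a continuity point was described by Valadier [12] and by Volle [13]. Hantoute and López [6, Proposition 4.1] proved that in $\mathbb R^p$, at every $z\in\operatorname{dom}f$,

$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\Big(\operatorname{co}\big\{\cup_{t\in T_\varepsilon(z)}\partial_\varepsilon f_t(z)\big\}+\mathrm N_{\operatorname{dom}f}(z)\Big),\tag{1}$$

where $T_\varepsilon(z):=\{t\in T: f_t(z)\ge f(z)-\varepsilon\}$. Versions for locally convex spaces appear in [3], [8], [9] and [10].

The normal cone in (1) depends on the whole family at once. Section 5 of [6] looks for *homogeneous* formulae, in which it is absent. The model is Brøndsted's formula [1],

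$$\partial f(z)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,\{\cup_{t\in T}\partial_\varepsilon f_t(z)\},\tag{2}$$

valid when $T$ is finite and $f_t(z)=f(z)$ for all $t$. It is extended in [6] to infinite $T$ under two conditions on the domains, and [6, Example 5.6] shows that the cone cannot simply be deleted from (1). Later formulae avoid the cone by assuming a compact index set and upper semicontinuity in the index [4], or by working with finite subfamilies [7].

A counterexample of this kind concerns only the $\varepsilon$-subdifferential, and a better enlargement might still succeed. Here we prove lower bounds that hold for all enlargements, together with constructions that attain them. We know of no earlier bound of this type.

Throughout, $X\ne\{0\}$ is a real normed space, and closures in $X^*$ refer to the weak\* topology. Replacing $f_t$ by $f_t(z+\cdot)-f(z)$, we take $z=0$ and $f(0)=0$. Let $\mathcal G$ be the set of proper lsc convex functions $g$ on $X$ with $g(0)\le0$. A *family* is a non-empty set $\mathcal F=\{f_t:t\in T\}\subset\mathcal G$ whose supremum, always denoted by $f$, vanishes at $0$. It is *active* if $f_t(0)=0$ for all $t$.

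An *enlargement* $\Phi$ is any system of sets $\Phi_\varepsilon(g)\subset X^*$, for $\varepsilon>0$ and $g\in\mathcal G$, such that $\Phi_\varepsilon(g)\subset\Phi_{\varepsilon'}(g)$ when $\varepsilon\le\varepsilon'$. The sets may be empty and may depend on $g$ in an arbitrary way. We put

$$H_\varepsilon(\Phi,\mathcal F):=\overline{\operatorname{co}}\,\{\cup_{t\in T}\Phi_\varepsilon(f_t)\},\qquad H(\Phi,\mathcal F):=\bigcap_{\varepsilon>0}H_\varepsilon(\Phi,\mathcal F),\tag{3}$$

and call $\Phi$ *exact* for $\mathcal F$ if $H(\Phi,\mathcal F)=\partial f(0)$. The formulae of Brøndsted, Valadier and Volle all have this form. The restriction to $T_\varepsilon(0)$ is obtained by setting $\Phi_\varepsilon(g)=\emptyset$ when $g(0)<-\varepsilon$.

The paper is organized as follows. Section 2 shows that, in $\mathbb R^p$, formula (2) holds for all active families with a given closure of the domain exactly when the normal cone is zero or a half-line. In Section 3 we construct two enlargements whose sets (3) intersect in $\partial f(0)$ for every family, provided that countably many elements of $X^*$ separate points. Section 4 shows that, for arbitrary families in $\mathbb R^p$, one enlargement can serve one prescribed affine hull of $\operatorname{dom}f$, but never two non-zero ones.

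The main lower bounds are in the last two sections. By Proposition 5.1, when $\dim X\ge2$, an enlargement that loses no subgradient on countable active families of Lipschitz functions must give a false certificate of optimality for one of them. Corollary 5.3 determines, in every normed space, the least number of enlargements needed for all families. Proposition 6.1 proves that, for active families in $\mathbb R^p$, one enlargement can serve a collection of affine hulls if and only if the collection is countable.

We write $\operatorname{co}$, $\operatorname{aff}$ and $\operatorname{rint}$ for the convex hull, the affine hull and the relative interior. The indicator and support functions of $A$ are $\mathrm I_A$ and $\sigma_A$, with $\sigma_\emptyset\equiv-\infty$. For $A\subset X^*$, we have $u\in\overline{\operatorname{co}}A$ if and only if $\langle u,\cdot\rangle\le\sigma_A$ on $X$. A subset of $X^*$ is *total* if it separates the points of $X$. In $\mathbb R^p$, $\mathbb B$ is the Euclidean closed unit ball and $P_V$ is the orthogonal projection onto a subspace $V$.

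For $g\in\mathcal G$ and $a\in X^*$ we set

$$g\vee a:=\max\{g,\langle a,\cdot\rangle\},\qquad g^+:=g\vee0,\qquad M_\varepsilon(g):=\{y\in X^*:\langle y,\cdot\rangle\le g+\varepsilon\}.$$

If $g(0)=0$ and $\varepsilon>0$, then $M_\varepsilon(g)=\partial_\varepsilon g(0)\ne\emptyset$ and, by [14, Theorem 2.4.11],

$$\sigma_{\partial_\varepsilon g(0)}(v)=\inf_{r>0}\frac{g(rv)+\varepsilon}{r}\quad\text{for all }v\in X.\tag{4}$$

In $\mathbb R^p$, the function $f$ is continuous relative to $\operatorname{rint}(\operatorname{dom}f)$, and every point of $\operatorname{dom}f$ is reached from this set along a segment [11, Theorems 10.1 and 6.1]. By convexity it follows that

$$\langle u,\cdot\rangle\le f\ \text{ on a dense subset of }\operatorname{rint}(\operatorname{dom}f)\quad\Longrightarrow\quad u\in\partial f(0).\tag{5}$$

Part $(i)$ of the next lemma is essentially a directional form of (1) (see [6], [8]). We include a direct proof.

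**Lemma 1.1.** *Let $\{f_t:t\in T\}$ be a family, $u\in\partial f(0)$, $\varepsilon>0$ and $v\in X$. Then*

$$\langle u,v\rangle\le\sup_{t\in T}\sigma_{M_\varepsilon(f_t)}(v)\tag{6}$$

*in each of the following cases:*

$(i)$ $v\in\mathbb R_+\operatorname{dom}f$.

$(ii)$ *The family is active, and there is $m\in\mathbb R$ such that $f_t(sv)\ge-ms$ for all $t\in T$ and $s>0$.*

**Proof.** $(i)$ By homogeneity we may assume $v\in\operatorname{dom}f$. Let $0<s<1$. We have $f(sv)\ge s\langle u,v\rangle$, and each $f_t$ is the supremum of its continuous affine minorants. Hence some $f_t$ has a minorant $\langle y,\cdot\rangle-c$ with

$$s\langle y,v\rangle-c\ge s\langle u,v\rangle-s^2.$$

Since $c\ge-f_t(0)\ge0$, we get $\langle y,v\rangle\ge\langle u,v\rangle-s$. Since $\langle y,v\rangle\le f(v)+c$, we also get $(1-s)c\le s(f(v)-\langle u,v\rangle+s)$. Thus $y\in M_\varepsilon(f_t)$ when $s$ is small, and (6) follows as $s\downarrow0$.

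$(ii)$ Let $\alpha<\langle u,v\rangle$. Choose $s>0$ with $\varepsilon/s-m\ge\alpha$, and then $t$ with $f_t(sv)>s\alpha$. The quotient $(f_t(rv)+\varepsilon)/r$ is at least $f_t(sv)/s>\alpha$ for $r\ge s$, and at least $\varepsilon/s-m\ge\alpha$ for $r\le s$. By (4), $\sigma_{M_\varepsilon(f_t)}(v)\ge\alpha$. □

## 2. Homogeneous formula with the $\varepsilon$-subdifferential

We first determine which domains guarantee (2) without the conditions of [6, Proposition 5.2].

**Proposition 2.1.** *Let $D\subset\mathbb R^p$ be a closed convex set containing $0$. Formula (2) holds at $0$ for every active family with $\operatorname{cl}(\operatorname{dom}f)=D$ if and only if $\mathrm N_D(0)=\mathbb R_+r$ for some $r\in\mathbb R^p$, possibly zero.*

**Proof.** Suppose that $\mathrm N_D(0)=\mathbb R_+r$. The inclusion "$\supset$" in (2) follows from $\partial_\varepsilon f_t(0)\subset\partial_\varepsilon f(0)$. For the other one, fix $u\in\partial f(0)$ and $\varepsilon>0$. Let $\sigma$ be the support function of $\cup_t\partial_\varepsilon f_t(0)$, and put $K:=\mathbb R_+\operatorname{dom}f$.

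If $-v\in\operatorname{dom}f$, convexity gives $f_t(sv)\ge-sf(-v)$ for $s>0$. The two parts of Lemma 1.1 therefore yield $\langle u,\cdot\rangle\le\sigma$ on $K\cup(-K)$. If $r=0$, then $K=\mathbb R^p$ and we are done. Otherwise $K$ contains the open half-space $\{\langle r,\cdot\rangle<0\}$, so only the vectors $v\perp r$ remain. For these and $s>0$,

$$\langle u,v-sr\rangle\le\sigma(v-sr)\le\sigma(v)+s\,\sigma(-r).$$

Here $\sigma(-r)$ is finite, because $\sigma\le f+\varepsilon$ and $-r\in K$. Letting $s\downarrow0$ completes the proof of (2).

Conversely, suppose that $\mathrm N_D(0)$ contains vectors $r\ne0$ and $q\notin\mathbb R_+r$. Then $v:=q/\|q\|-r/\|r\|$ satisfies $\langle r,v\rangle<0<\langle q,v\rangle$. Describe $D$ by countably many inequalities $\langle d_j,x\rangle\le\gamma_j$, where necessarily $\gamma_j\ge0$. List the functions $l(\langle d_j,\cdot\rangle-\gamma_j)-1$, for $j,l\in\mathbb N$, as $\langle b_k,\cdot\rangle-c_k$, $k\ge1$, so that $c_k\ge1$.

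Choose $\lambda_k>0$ with $\lambda_k\langle r,v\rangle+|\langle b_k,v\rangle|\le0$, and set

$$f_0:=0,\qquad f_k:=\max\{\lambda_k\langle r,\cdot\rangle,\ \langle b_k,\cdot\rangle-c_k\}.$$

This family is active and $f=\mathrm I_D$, so $q\in\partial f(0)$. For $k\ge1$, every $y\in\partial_{1/2}f_k(0)$ has the form $(1-\mu)\lambda_kr+\mu b_k$ with $0\le\mu\le1/(2c_k)\le1/2$, whence $\langle y,v\rangle\le0$. Thus the right-hand side of (2) does not contain $q$. □

**Example 2.2.** On $\mathbb R$, take $f_0:=0$ and $f_k(x):=\max\{kx,-kx-1\}$ for $k\ge1$. Then $f=\mathrm I_{\{0\}}$ and $\partial f(0)=\mathbb R$. For $\varepsilon\le1/2$ we have $\partial_\varepsilon f_k(0)=[(1-2\varepsilon)k,k]$, so the right-hand side of (2) is $[0,+\infty[$.

The main formula of the preprint [2], as stated in its introduction, reduces to (2) for active families. It therefore needs an additional hypothesis.

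## 3. Subdifferential of the supremum via two enlargements

The failure above comes from data functions whose subgradients escape to infinity. We prevent this by taking maxima with linear functions. The special case $g^+$ was used in [4] to describe $\mathrm N_{\operatorname{dom}f}$.

**Lemma 3.1.** *Let $\beta_n:\mathcal G\to X^*$, $n\in\mathbb N$, be mappings, each with norm-bounded range, and define the enlargement*

$$\Phi^\beta_\varepsilon(g):=\bigcup_{n\ge1/\varepsilon}\partial_{1/n}\big(g\vee\beta_n(g)\big)(0).\tag{7}$$

*For every family $\mathcal F$ and every $n$,*

$$\partial f(0)\subset\overline{\operatorname{co}}\,\big\{\cup_{t\in T}\partial_{1/n}(f_t\vee\beta_n(f_t))(0)\big\},\tag{8}$$

*and hence $\partial f(0)\subset H(\Phi^\beta,\mathcal F)$. Moreover, if $x\in\operatorname{dom}f$ satisfies*

$$\limsup_{n\to\infty}\ \sup_{t\in T}\,\langle\beta_n(f_t),x\rangle\le f(x),\tag{9}$$

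*then $\langle u,x\rangle\le f(x)$ for all $u\in H(\Phi^\beta,\mathcal F)$.*

**Proof.** The functions $f_t\vee\beta_n(f_t)$ form an active family. Its supremum $\tilde f$ majorizes $f$, so $\partial f(0)\subset\partial\tilde f(0)$. Lemma 1.1$(ii)$ applies to this family for every $v$, with $m=\|v\|\sup_t\|\beta_n(f_t)\|$. This proves (8).

For $u\in H(\Phi^\beta,\mathcal F)$ and $\varepsilon>0$, the definitions give

$$\langle u,x\rangle\le\sup_{n\ge1/\varepsilon}\Big(\max\big\{f(x),\ \sup_{t\in T}\langle\beta_n(f_t),x\rangle\big\}+\frac1n\Big).$$

The last assertion follows as $\varepsilon\downarrow0$. □

**Proposition 3.2.** *Suppose that the unit ball of $X^*$ contains a total sequence $(e_k^*)_{k\ge1}$, as it does when $X$ is separable. Put $a_n:=\sum_{k=1}^n n^{n+1-k}e_k^*$, and let $\Phi^\pm$ be given by (7) with $\beta_n\equiv\pm a_n$. Then, for every family $\mathcal F$,*

$$\partial f(0)=H(\Phi^+,\mathcal F)\cap H(\Phi^-,\mathcal F)=\bigcap_{n\in\mathbb N,\ s=\pm1}\overline{\operatorname{co}}\,\big\{\cup_{t\in T}\partial_{1/n}(f_t\vee sa_n)(0)\big\}.\tag{10}$$

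**Remark (before the proof).** The sequence $(a_n)$ realizes the classical lexicographic order. Finite-dimensional sequences of this kind are central in [5].

**Proof.** By (8), $\partial f(0)$ lies in the last set in (10), which in turn lies in the middle one. Let $u$ belong to the middle set, and take $x\in\operatorname{dom}f\setminus\{0\}$. Let $j$ be the first index with $\langle e_j^*,x\rangle\ne0$. For $n>j$,

$$\langle a_n,x\rangle=n^{n+1-j}\big(\langle e_j^*,x\rangle+\rho_n\big),\qquad|\rho_n|\le\frac{\|x\|}{n-1}.$$

So $\langle sa_n,x\rangle\to-\infty$ for one of the signs $s$. For that sign (9) holds, and $\langle u,x\rangle\le f(x)$. Hence $u\in\partial f(0)$. □

## 4. Arbitrary families with a prescribed affine hull

In this section $X=\mathbb R^p$. Since $0\in\operatorname{dom}f$, the set $\operatorname{aff}(\operatorname{dom}f)$ is a linear subspace. We need a compactness lemma.

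**Lemma 4.1.** *Suppose that $H(\Phi,\mathcal F)=Q+V^\perp$, where $V$ is a subspace and $Q$ is non-empty and compact. Then, for each $\delta>0$, we have $H_\varepsilon(\Phi,\mathcal F)\subset Q+V^\perp+\delta\mathbb B$ for all small $\varepsilon$.*

**Proof.** Each closed convex set $H_\varepsilon(\Phi,\mathcal F)$ contains a translate of $V^\perp$, so it is invariant under translations by $V^\perp$ [11, Theorem 8.3]. If the assertion failed, each of these nested sets would, by convexity, meet the compact set $\{y\in V:d(y,Q+V^\perp)=\delta\}$. Their intersection would then meet it too, which is impossible. □

**Proposition 4.2.** $(i)$ *Given a subspace $V\subset\mathbb R^p$, the enlargement*

$$\Psi_\varepsilon(g):=\Big(M_\varepsilon(g)\cup\{y\in\partial_1g^+(0):\|P_Vy\|\ge1/\varepsilon\}\Big)+V^\perp\tag{11}$$

*satisfies $\partial f(0)\subset H(\Psi,\mathcal F)$ for every family. It is exact whenever $\operatorname{aff}(\operatorname{dom}f)=V$.*

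$(ii)$ *If $V_1\ne V_2$ are non-zero subspaces, no enlargement is exact for all the families of affine functions with $\operatorname{dom}f\in\{V_1,V_2\}$.*

**Proof.** $(i)$ Let $u\in\partial f(0)$, $\varepsilon>0$ and $A:=\cup_t\Psi_\varepsilon(f_t)$. We check that $\langle u,v\rangle\le\sigma_A(v)$ for all $v$. For $v\in\mathbb R_+\operatorname{dom}f$ this is Lemma 1.1$(i)$. In particular $A\ne\emptyset$, so $\sigma_A(v)=+\infty$ for $v\notin V$.

Now let $v\in V\setminus\mathbb R_+\operatorname{dom}f$. For each $s>0$ there is $t$ with $f_t(sv)\ge1$. Considering $r\le s$ and $r\ge s$ in (4), we get $\sigma_{\partial_1f_t^+(0)}(v)\ge1/s$. Hence $\cup_t\partial_1f_t^+(0)$ contains points $y$ with $\langle y,v\rangle$ arbitrarily large. Since $\langle y,v\rangle\le\|P_Vy\|\|v\|$, they eventually belong to $A$, and again $\sigma_A(v)=+\infty$.

Assume next that $\operatorname{aff}(\operatorname{dom}f)=V$, and let $x\in\operatorname{rint}(\operatorname{dom}f)$. Choose $\rho>0$ and $C$ with $f^+\le C$ on $x+\rho(\mathbb B\cap V)$. Every $y\in\partial_1f_t^+(0)$ satisfies $\langle y,x\rangle+\rho\|P_Vy\|\le C+1$. Therefore

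$$\langle y,x\rangle\le\max\{f(x)+\varepsilon,\ C+1-\rho/\varepsilon\}\quad\text{for all }y\in H_\varepsilon(\Psi,\mathcal F).$$

Letting $\varepsilon\downarrow0$ and using (5), we obtain $H(\Psi,\mathcal F)\subset\partial f(0)$.

$(ii)$ Suppose that $\Phi$ is such an enlargement. We may assume $V_1^\perp\not\subset V_2^\perp$. Put $\mathcal E_i:=\{\langle b,\cdot\rangle-1:b\in V_i^\perp\}$. The supremum of $\{\langle u,\cdot\rangle\}\cup\mathcal E_i$ has domain $V_i$, and its subdifferential set at $0$ is $u+V_i^\perp$.

Apply Lemma 4.1 with $i=1$ and $\delta=1/3$, once for $u=0$ and once for a unit vector $u\in V_1$. For small $\varepsilon$, the set $\cup_{g\in\mathcal E_1}\Phi_\varepsilon(g)$ lies in two disjoint sets, so it is empty. Denoting the zero function by $\mathbf 0$, we reach the contradiction

$$V_1^\perp=H(\Phi,\{\mathbf 0\}\cup\mathcal E_1)=H(\Phi,\{\mathbf 0\})\subset H(\Phi,\{\mathbf 0\}\cup\mathcal E_2)=V_2^\perp.\qquad\square$$

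## 5. The least number of enlargements

The last argument relies on inactive functions, so it says nothing about extending Brøndsted's formula. For active families we use a counting argument instead.

For $v\in X\setminus\{0\}$, let $\Pi_v:=\{y\in X^*:\langle y,v\rangle=-1\}$. If $C\subset X^*$ is closed and convex, then

$$\Pi_v\subset C,\quad y_0\in C,\quad\langle y_0,v\rangle\ge0\quad\Longrightarrow\quad0\in C.\tag{12}$$

Indeed, every $y$ with $-1\le\langle y,v\rangle<0$ lies on a segment joining $y_0$ to a point of $\Pi_v$.

**Proposition 5.1.** *Let $\dim X\ge2$, and let $\mathcal L$ be the set of Lipschitz convex functions on $X$ that vanish at $0$. Suppose that an enlargement $\Phi$ satisfies $\partial f(0)\subset H(\Phi,\mathcal F)$ for every countable family $\mathcal F\subset\mathcal L$. Then, for some countable family $\mathcal F\subset\mathcal L$,*

$$0\in H(\Phi,\mathcal F)\quad\text{although}\quad0\notin\partial f(0).$$

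**Remark (before the proof).** In $\mathbb R^p$ the same proof, carried out with the $\ell_1$-norm, allows us to restrict $\mathcal L$ to its polyhedral members.

**Proof.** Assume that no such family exists. For $v\ne0$, $a\in\Pi_v$ and $k\in\mathbb N$, define $h_{v,a,k}\in\mathcal L$ by

$$h_{v,a,k}(x):=\max\{\langle a,x\rangle,\ k\,d(x,\mathbb Rv)-2\}.$$

For any sequence $(a_k)\subset\Pi_v$, the function $\sup_kh_{v,a_k,k}$ equals $\max\{-s,-2\}$ at $sv$ and $+\infty$ outside $\mathbb Rv$. Its subdifferential set at $0$ is thus $\Pi_v$.

*Step 1.* We claim that for each $v\ne0$ there is $n(v)\in\mathbb N$ such that

$$g\in\mathcal L,\quad g(v)\le-1,\quad y\in\Phi_{1/n(v)}(g)\quad\Longrightarrow\quad\langle y,v\rangle<0.\tag{13}$$

Otherwise, for every $n$ there are $g_n\in\mathcal L$ and $y_n\in\Phi_{1/n}(g_n)$ with $g_n(v)\le-1$ and $\langle y_n,v\rangle\ge0$. Fix $a\in\Pi_v$, and let $\mathcal F$ consist of all the $g_n$ and all the $h_{v,a,k}$. Then $f(v)=-1$, so $0\notin\partial f(0)$.

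On the other hand, each $H_\varepsilon(\Phi,\mathcal F)$ contains $\Pi_v$ by hypothesis, and it contains $y_n$ for $n\ge1/\varepsilon$. By (12), $0\in H(\Phi,\mathcal F)$, contrary to our assumption.

*Step 2.* Take linearly independent unit vectors $e,e'$, and put $v_\theta:=e+\theta e'$. For some $n$, the set

$$\Theta:=\{\theta\in\mathbb R:\ n(v_\theta)\le n,\ n(-v_\theta)\le n\}$$

is uncountable. Only countably many of its points are isolated from the right. So there are $\theta,\theta_k\in\Theta$ with $0<\theta_k-\theta\le1/k$. Choose $a_k\in X^*$ with

$$\langle a_k,v_\theta\rangle=-1,\qquad\langle a_k,v_{\theta_k}\rangle=1,$$

and let $\mathcal F$ consist of the functions $f_k:=h_{v_\theta,a_k,k}$.

Since $d(v_{\theta_k},\mathbb Rv_\theta)\le1/k$, we have $f_k(v_\theta)=f_k(-v_{\theta_k})=-1$. By (13), every $y\in\Phi_{1/n}(f_k)$ satisfies $\langle y,v_\theta\rangle<0<\langle y,v_{\theta_k}\rangle$, and hence $\langle y,e'\rangle>0$. Therefore

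$$\Pi_{v_\theta}=\partial f(0)\subset H(\Phi,\mathcal F)\subset\{y\in X^*:\langle y,e'\rangle\ge0\}.$$

This is impossible, because $v_\theta$ and $e'$ are linearly independent. □

Let $\tau(X)$ denote the least cardinality of a total subset of $X^*$.

**Proposition 5.2.** *Let $\Phi^i$, $i\in I$, be enlargements such that $\partial f(0)=\bigcap_{i\in I}H(\Phi^i,\mathcal F)$ for every family $\mathcal F$ of continuous affine functions. Then $\tau(X)\le\max\{\aleph_0,|I|\}$.*

**Proof.** Let $S$ be the set of pairs $(i,n)\in I\times\mathbb N$ for which $\Phi^i_{1/n}(\langle b,\cdot\rangle-1)\ne\emptyset$ for some $b\in X^*$. For each pair in $S$, choose such a functional $b_{i,n}$ and a point $y_{i,n}$ of the corresponding set. It suffices to show that the $b_{i,n}$ and $y_{i,n}$ together form a total set.

Suppose that they all vanish at some $v\ne0$. Fix $a\in\Pi_v$ and take

$$\mathcal F:=\{\langle a,\cdot\rangle\}\cup\{\langle b,\cdot\rangle-1:\langle b,v\rangle=0\}.$$

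Then $\partial f(0)=\Pi_v$, so every set $H_{1/n}(\Phi^i,\mathcal F)$ contains $\Pi_v$. If $(i,n)\in S$, this set also contains $y_{i,n}$, and hence $0$ by (12).

If $(i,n)\notin S$, apply the hypothesis to $\{\langle a,\cdot\rangle\}\cup\{\langle b,\cdot\rangle-1:b\in X^*\}$, whose supremum is $\mathrm I_{\{0\}}$. This gives $\overline{\operatorname{co}}\,\Phi^i_{1/n}(\langle a,\cdot\rangle)=X^*$, so again $0\in H_{1/n}(\Phi^i,\mathcal F)$. We conclude that $0\in\partial f(0)=\Pi_v$, which is false. □

**Corollary 5.3.** *The least cardinality of a non-empty set of enlargements $\{\Phi^i:i\in I\}$ such that $\partial f(0)=\bigcap_{i\in I}H(\Phi^i,\mathcal F)$ for every family $\mathcal F$ on $X$ is*

$$\begin{cases}1,&\text{if }\dim X=1,\\ 2,&\text{if }\dim X\ge2\text{ and }\tau(X)\le\aleph_0,\\ \tau(X),&\text{if }\tau(X)>\aleph_0.\end{cases}$$

*In the second case the value is still $2$ if only countable active families of Lipschitz functions are considered.*

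**Proof.** On the line, (11) with $V=\mathbb R$ is exact when $\operatorname{dom}f\ne\{0\}$. It is also exact when $\operatorname{dom}f=\{0\}$, since then $\mathbb R=\partial f(0)\subset H(\Psi,\mathcal F)$. The second case and the final assertion follow from Propositions 3.2 and 5.1.

In the third case, Proposition 5.2 gives the lower bound. For the upper bound, take a total set $A=-A$ of cardinality $\tau(X)$, and use (7) with $\beta_n\equiv na$ for each $a\in A$. Every $x\in\operatorname{dom}f\setminus\{0\}$ satisfies (9) for some $a\in A$, so Lemma 3.1 applies. □

**Remark 5.4.** These lower bounds concern formulae of the form (3). They do not cover formulae that combine several data functions before the hull is taken, such as those of [7]. Monotonicity in $\varepsilon$ is essential, since the sets on the right of (10) can be arranged in a single sequence. We do not know whether Proposition 5.2 has an analogue for active families.

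## 6. Active families with prescribed affine hulls

The proof of Proposition 5.1 uses uncountably many lines as domains. In $\mathbb R^p$, uncountability is exactly the obstruction, whatever the dimension and the position of the subspaces.

**Proposition 6.1.** *For a collection $\mathcal V$ of linear subspaces of $\mathbb R^p$, the following statements are equivalent:*

$(i)$ *$\mathcal V$ is at most countable.*

$(ii)$ *Some enlargement is exact for every active family with $\operatorname{aff}(\operatorname{dom}f)\in\mathcal V$.*

$(iii)$ *Some enlargement is exact for every countable active family of finite-valued polyhedral functions with $\operatorname{dom}f\in\mathcal V$.*

**Proof.** The implication $(ii)\Rightarrow(iii)$ is clear. Step 1 proves $(i)\Rightarrow(ii)$, and Steps 2 to 5 prove $(iii)\Rightarrow(i)$.

*Step 1.* Let $(x_j)$ be a sequence in $\mathbb R^p$ that contains a dense subset of each $V\in\mathcal V$. The mapping $a\mapsto(\arctan\langle a,x_j\rangle)_{j\le n}$ has bounded range in $\mathbb R^n$. Hence there is a finite set $F_n\subset\mathbb R^p$ such that every $a\in\mathbb R^p$ admits some $a'\in F_n$ with

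$$|\arctan\langle a',x_j\rangle-\arctan\langle a,x_j\rangle|\le1/n\quad\text{for all }j\le n.$$

For $g\in\mathcal G$, choose $a\in\partial_{1/n}g(0)$ and let $\beta_n(g)$ be a corresponding $a'$.

Consider an active family with $\operatorname{aff}(\operatorname{dom}f)\in\mathcal V$. For $x_j\in\operatorname{dom}f$, $n\ge j$ and $t\in T$,

$$\arctan\langle\beta_n(f_t),x_j\rangle\le\arctan\big(f(x_j)+1/n\big)+1/n.$$

So (9) holds at these points $x_j$, which include a dense subset of $\operatorname{rint}(\operatorname{dom}f)$. By Lemma 3.1 and (5), $\Phi^\beta$ is exact for the family.

*Step 2.* From now on, $\Phi$ is as in $(iii)$ and $\delta:=1/8$. For $a\in\mathbb R^p$ and a non-empty finite set $B\subset\mathbb R^p$, put

$$g_{a,B}:=\max\{\langle a,\cdot\rangle,\ \sigma_B-1\}.$$

Call $(a,B)$ *admissible for* $V$ if $\|P_Va\|\le1$ and $\|P_Vb\|\le1$ for all $b\in B$. Let $E_V$ consist of $0$, an orthonormal basis of $V^\perp$, and the opposites of the basis vectors.

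We claim that each $V\in\mathcal V$ admits $\varepsilon(V)>0$ such that

$$(a,B)\text{ admissible for }V,\quad y\in\Phi_{\varepsilon(V)}(g_{a,B})\quad\Longrightarrow\quad\|P_V(y-a)\|\le\delta.\tag{14}$$

Otherwise there are admissible pairs $(a_k,B_k)$ and points $y_k\in\Phi_{1/k}(g_{a_k,B_k})$ with $\|P_V(y_k-a_k)\|>\delta$. Choose an infinite set $K\subset\mathbb N$ such that $Q:=\overline{\operatorname{co}}\{P_Va_k:k\in K\}$ has diameter at most $\delta/2$, and fix $k_0\in K$. Consider the family

$$\{g_{a_k,B_k}:k\in K\}\cup\{g_{a_{k_0},\,lE_V}:l\in\mathbb N\}.$$

Its supremum $f$ is $+\infty$ outside $V$ and at most $\|\cdot\|$ on $V$. For $x\in V$ with $\|x\|\le1/2$ we have $\|x\|-1\le-\|x\|\le\sigma_Q(x)$, so $f(x)=\sigma_Q(x)$. Thus $\operatorname{dom}f=V$ and $\partial f(0)=Q+V^\perp$.

By $(iii)$ and Lemma 4.1, $y_k\in Q+V^\perp+(\delta/2)\mathbb B$ for large $k\in K$. This gives $\|P_V(y_k-a_k)\|\le\delta$, a contradiction.

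*Step 3.* Suppose that $\mathcal V$ is uncountable. Then, for some $\varepsilon_0>0$, uncountably many of its members have the same dimension and satisfy $\varepsilon(V)\ge\varepsilon_0$. An uncountable set of matrices has a non-isolated point. Among these members we can therefore find $V$ and $V_n\ne V$ such that, with $P:=P_V$ and $P_n:=P_{V_n}$,

$$\theta_n:=\|P_n-P\|\to0$$

in the operator norm. Put $W:=V^\perp$, $W_n:=V_n^\perp$, and

$$Z:=\{w\in W:\ w\in W_n\text{ for all large }n\}.$$

The set $Z$ is a finite-dimensional subspace. After discarding finitely many terms, we may assume $Z\subset W_n$ for all $n$. Moreover $Z\ne W$, since $W$ and $W_n$ are distinct and have the same dimension.

*Step 4.* We show that for each $m\in\mathbb N$ there is a non-zero $a_m\in W\cap Z^\perp$ such that

$$\Phi_{\varepsilon_0}(g_{a_m,\,mE_V})\subset Z+a_m+\tfrac12\|a_m\|\,\mathbb B.\tag{15}$$

The set $J:=\{n:m\theta_n\le1\}$ is cofinite. For $n\in J$ and $b\in mE_V$ we have $\|P_nb\|=\|(P_n-P)b\|\le1$. Consider the subspaces

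$$Y=W\cap\bigcap_{l\in J_0}W_l,\qquad J_0\subset J\text{ finite, possibly empty}.$$

All of them contain $Z$, and $W$ is one that differs from $Z$. Fix one, $Y\ne Z$, of least dimension, together with its set $J_0$.

By the definition of $Z$, infinitely many $n\in J$ satisfy $Y\not\subset W_n$. For these $n$, minimality gives $Y\cap W_n=Z$. Also, seminorms on $\mathbb R^p$ with the same kernel are equivalent, so there is $C>0$ with

$$d(y,Y)\le C\max\big(\{\|Py\|\}\cup\{\|P_ly\|:l\in J_0\}\big)\quad\text{for all }y\in\mathbb R^p.$$

Now fix $n\in J$ with $Y\cap W_n=Z$ and $C\theta_n\le1$. Let $Y_0:=Y\cap Z^\perp$ and

$$\mu:=\min\{\|P_ny\|:y\in Y_0,\ \|y\|=1\}.$$

Since $Y_0\cap W_n=\{0\}$ and $P$ vanishes on $Y_0$, we have $0<\mu\le\theta_n$. Choose $a\in Y_0$ with $\|a\|=1/\mu$ and $\|P_na\|=1$.

The pair $(a,mE_V)$ is admissible for $V$, for $V_n$, and for every $V_l$ with $l\in J_0$. By (14), each $y\in\Phi_{\varepsilon_0}(g_{a,\,mE_V})$ satisfies

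$$\|Py\|\le\delta,\qquad\|P_ly\|\le\delta\ \ (l\in J_0),\qquad\|P_n(y-a)\|\le\delta.$$

Write $y=y_Z+y_0+y_1$ with $y_Z\in Z$, $y_0\in Y_0$ and $y_1\in Y^\perp$. Then

$$\|y_1\|\le C\delta\le\delta/\theta_n\le\delta\|a\|.$$

Since $Py_1=Py$, we also have $\|P_ny_1\|\le\|Py\|+\theta_n\|y_1\|\le2\delta$. Using $P_ny_Z=0$, we obtain

$$\mu\|y_0-a\|\le\|P_n(y_0-a)\|\le\|P_n(y-a)\|+\|P_ny_1\|\le3\delta.$$

Hence $\|y-y_Z-a\|\le4\delta\|a\|=\|a\|/2$, which is (15) with $a_m:=a$.

*Step 5.* Let $w\in W\cap Z^\perp$ be a cluster point of the unit vectors $a_m/\|a_m\|$. The set $M:=\{m:\langle a_m,w\rangle\ge\|a_m\|/2\}$ is infinite. Consequently the active family

$$\mathcal F:=\{g_{a_m,\,mE_V}:m\in M\}$$

has supremum $\mathrm I_V$, and $-w\in W=\partial f(0)$. By (15), however, $\langle y,w\rangle\ge0$ for every $y\in H_{\varepsilon_0}(\Phi,\mathcal F)$. This contradicts $(iii)$. □

**Remark 6.2.** Step 1 amounts to using a metrizable compactification of $\mathbb R^p$ to which countably many linear forms extend continuously, with values in $[-\infty,+\infty]$. The corresponding compactification for all linear forms is the astral space of Dudík, Schapire and Telgarsky [5], who show that it is not metrizable for $p\ge2$. Proposition 6.1 is a related phenomenon, although its proof does not use their result.

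We finish with an example showing both sides of the threshold.

**Example 6.3.** Let $(x_j)$ in Step 1 enumerate $\mathbb Q^p$. The resulting enlargement is exact for every active family such that $\operatorname{aff}(\operatorname{dom}f)$ is spanned by rational vectors. In the plane, this covers every domain except those spanning a line of irrational slope. Any countable set of irrational slopes can be included by changing the enlargement, but no enlargement covers an uncountable set of slopes.
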